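# The Trade-off Between Interventions and Black-box Evaluations When Only the Response Is Observable

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (2020) identify the causal effects of $p$ features on a response from single-variable interventions in which only the response is observed. On a complete skeleton with a uniformly random causal order, they need at most $5p/6+O(\ln p)$ interventions in expectation. We determine how far this can be improved in their setting: no latent variables, a known essential graph, exact distributions and interventional-faithfulness. The optimum is exactly $(5p+1)/6$.

Suppose further that the observational distribution is a black box that may be evaluated $Q$ times, where $\ln Q/\ln^2p\to c$. For the worst-case distribution, the optimum becomes

$$\Big(\frac56+\frac16\big(1-e^{-1/c}\big)^3+o(1)\Big)p .$$

Polynomially many evaluations therefore force interventions on almost every feature, while quasi-polynomially many approach the constant $5/6$. For arbitrary essential graphs, we bound the extra interventions caused by the evaluation budget. An example matches this bound up to a logarithmic factor when $p^3\le Q\le\exp(p^{1/5})$.

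## 1. Introduction

The effects of $p$ features on a response $Y$ can always be found with $p$ interventions. Wang et al. (2020) use fewer, although each experiment shows only $Y$. They compare the observed effect with the effects predicted by candidate adjustment sets, and orient edges according to the candidate that matches. On a randomly ordered complete skeleton, their expected cost is at most

$$\frac56(p+1)-\frac{11p-10}{6p+6}+\ln\frac p2. \tag{1}$$

This approach uses a second resource. An experiment on a feature does not display its parents, so they must be searched for. The first experiment on a complete skeleton already has $2^{p-1}$ candidates. We ask whether (1) can be lowered, and whether the search can be avoided.

We count *evaluations* of a black-box observational distribution. Each evaluation returns an exact adjustment formula, an exact marginal probability, or a sample. Under the assumptions of Sections 2–4, we prove the following.

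- **Complete skeleton with a random order (Theorem 1).** We obtain the curve in the abstract. With $Q$ evaluations, the worst-case excess over $(5p+1)/6$ is $\Theta(p\min\{1,\ln^2p/\ln Q\}^3)$, up to an additive constant. In particular, attaining (1) takes $\exp(\Theta(p^{1/3}\ln^{5/3}p))$ evaluations.
- **Every essential graph (Theorem 2).** Any strategy guided by the matching adjustment sets can be run with $Q\ge p^3$ evaluations and $O(1+p\ln^2p/\ln Q)$ extra interventions in expectation.
- **An exponential gap (Theorem 3).** For each polynomial budget there are instances on which $O(\ln p)$ interventions suffice without the budget, but $\Omega(p/\ln p)$ are needed with it.

**Related work.** To our knowledge, (1) is the best previous bound for this problem, and no trade-off between the two resources was known. Wang & Zhou (2021) extend the setting to latent variables. Maathuis et al. (2009) and Guo & Perković (2021) enumerate the possible effects in an equivalence class. The length of such a list is not a lower bound for our task, which needs only the true effects and can combine several experiments.

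With all variables observed, Eberhardt (2007) analyses random targets on a complete graph, and Choo et al. (2022) characterize the target sets that verify a DAG. Lemma 2 builds on Eberhardt's calculation. Other resources have also been counted, including rounds of adaptivity (Choo & Shiragur, 2023) and conditional independence tests (Franquesa Monés et al., 2026).

We borrow two general techniques. One is hitting long paths with random vertices (Ullman & Yannakakis, 1991). The other is simulating a random table until a collision occurs (Shoup, 1997).

Section 2 fixes notation, and Section 3 states the assumption. Section 4 defines the cost model and our method. All proofs are in Section 5.

## 2. Preliminary

The causal graph $G$ is a DAG on the features $X_1,\dots,X_p$ and the response $Y$, with no latent variables. Its essential graph $\mathcal E$ is known, and $[\mathcal E]$ denotes its Markov equivalence class. The observational distribution $P$ is strictly positive, Markov and faithful to $G$.

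We write $\mathrm{Pa}_G(v)$ for the parents of $v$ in $G$. In $\mathcal E$, the set $\mathrm{Pa}_{\mathcal E}(v)$ contains the vertices with a directed edge into $v$, and $\mathrm{Sib}(v)$ contains those joined to $v$ by an undirected edge. An *ancestor* always means a feature that is an ancestor of $Y$.

The *effect* $e_G(v)$ is the map $x\mapsto P(Y\mid do(v=x))$. It is *null* if it always equals $P(Y)$, as it does for non-ancestors. For a set $M$ of other features, define

$$F(v,M):\ x\mapsto\int P(Y\mid v=x,M=z)\,\mathrm dP(z).$$

By the back-door formula (Pearl, 2009), $e_G(v)=F(v,\mathrm{Pa}_G(v))$ whenever $Y\notin\mathrm{Pa}_G(v)$.

## 3. Interventional-faithfulness Assumption

For an ancestor $v$ in a DAG $H$, let $\mathrm{MPS}_H(v)$ be its minimal parental back-door admissible set (Wang et al., 2020, Definition 1). We use only two properties: it is a subset of $\mathrm{Pa}_H(v)$, and it blocks every back-door path from $v$ to $Y$.

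**Assumption 1.** *In each $H\in[\mathcal E]$, ancestors have non-null effects. If $v$ is an ancestor in both $H,H'\in[\mathcal E]$ and $e_H(v)=e_{H'}(v)$, then $\mathrm{MPS}_H(v)=\mathrm{MPS}_{H'}(v)$.*

This is the assumption of Wang et al., together with their convention that ancestors influence $Y$. We call $P$ *admissible* if it satisfies Assumption 1 and the conditions of Section 2.

Suppose that every ancestor is a parent of $Y$, as on a complete skeleton. Each parent $w$ of an ancestor $v$ then gives a path $v\leftarrow w\to Y$. Hence $\mathrm{MPS}(v)=\mathrm{Pa}(v)$.

## 4. The Evaluation of Causal Effects

### 4.1 The cost model

A *strategy* is an adaptive, possibly randomized procedure that receives $\mathcal E$ and $P(Y)$ and must output all $p$ effects. An *intervention* on a feature $v$ returns $e_G(v)$ exactly, so we may assume that no target is repeated. An *evaluation* returns one of the following:

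1. $F(v,M)$, where $M\subseteq\mathrm{Pa}_H(v)\setminus\{Y\}$ for some $H\in[\mathcal E]$;
2. the marginal probability or density of any set of variables at one point;
3. an independent sample from $P$.

All other computation is free.

On the complete skeleton, let the causal order of the $p+1$ variables be uniformly random. Consider strategies that make at most $Q$ evaluations and err with probability at most $\delta$ for each admissible $P$. With $N$ the number of interventions, define

$$C_\delta(p,Q)=\inf_{\text{strategies}}\ \sup_{P\text{ admissible}}\ \mathbb E N .$$

### 4.2 The proposed method

A feature is *solved* once we know that it is an ancestor and know its MPS. The *anchors* of $v$ are the set $\mathrm{Pa}_{\mathcal E}(v)$ and, for each solved $u\ne v$, the set

$$\mathrm{Pa}_{\mathcal E}(v)\cup\big((\mathrm{MPS}_G(u)\cup\{u\})\cap\mathrm{Sib}(v)\big).$$

**Decode($\ell$).** For each unsolved target $v$ with a non-null effect, consider the sets $M=A\cup B$, where $A$ is an anchor, $B\subseteq\mathrm{Sib}(v)\setminus\{Y\}$ and $|B|\le\ell$. If $M=\mathrm{Pa}_H(v)$ for some $H\in[\mathcal E]$, evaluate $F(v,M)$. If the result equals $e_G(v)$, declare $v$ solved with the set $\mathrm{MPS}_H(v)$. Continue until nothing changes, and never repeat an evaluation.

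On the complete skeleton we use the following strategy.

**Skip($\ell$).** Give the features independent uniform time stamps in $[0,1]$ and process them in increasing order. When $v$ is reached, look for a solved $w$ with $\mathrm{Pa}_G(w)=D\cup\{v\}$, where $v\notin D$ and $D$ is either empty or $\mathrm{Pa}_G(u)\cup\{u\}$ for a solved $u$.

- If such a $w$ exists, skip $v$. Declare it solved with parent set $D$, and output $F(v,D)$.
- Otherwise, intervene on $v$ and output the answer.

Run Decode($\ell$) after each feature.

## 5. Theoretical Guarantee

Part 5.1 analyses the method. Part 5.2 constructs the hard distributions, and Part 5.3 uses them to settle the complete skeleton. Part 5.4 treats other essential graphs.

### 5.1 Proof about the proposed method

For an ancestor $v$, put $S(v)=\mathrm{Pa}_G(v)\cap\mathrm{Sib}(v)$. This set is a clique, because v-structures are directed in $\mathcal E$. Hence $G$ orders it linearly.

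**Lemma 1.** *Decode($\ell$) makes only correct declarations and uses at most $p^{\ell+1}$ evaluations per target in total. It solves an intervened ancestor $v$ if $|S(v)|\le\ell$, or if one of the last $\ell+1$ members of $S(v)$ is solved.*

*Proof.* A match gives $e_H(v)=e_G(v)$, which is non-null. So $v$ is an ancestor in both DAGs, and Assumption 1 makes the declaration correct. Each target has at most $p$ anchors and at most $p^\ell$ sets $B$.

It remains to show that $\mathrm{Pa}_G(v)$ is among the sets considered. If $|S(v)|\le\ell$, use the first anchor. Otherwise, let $u$ be solved and among the last $\ell+1$ members of $S(v)$. We claim that

$$\mathrm{MPS}_G(u)\cap\mathrm{Sib}(v)=\{w\in S(v): w\text{ precedes }u\}.$$

If $w$ belongs to the left side, then $w\to u\to v$, and acyclicity gives $w\to v$. If $w$ belongs to the right side, then $u\leftarrow w\to v\to\cdots\to Y$ is a back-door path without colliders. The only parent of $u$ on it is $w$, so $w\in\mathrm{MPS}_G(u)$.

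Now use the anchor given by $u$, and let $B$ consist of the members of $S(v)$ after $u$. □

On the complete skeleton, let $a_1,\dots,a_m$ be the ancestors in causal order. The number $m$ is uniform on $\{0,\dots,p\}$. For $j<m$, call $a_j$ a *peak* if its time stamp exceeds that of $a_{j+1}$ and, when $j>1$, that of $a_{j-1}$. The expected number of peaks is

$$\frac1{p+1}\sum_{m=2}^p\Big(\frac12+\frac{m-2}3\Big)=\frac{p-1}6. \tag{2}$$

**Proposition 1.** *On the complete skeleton, Skip($\ell$) is always correct and uses at most $p^{\ell+2}$ evaluations. For a uniformly random order and every $\alpha\in[0,1]$,*

$$\mathbb EN\le\frac{5p+1}6+\frac{\alpha^3p}6+\frac{\alpha^2}2+p\max\{p-\ell,0\}(1-\alpha)^{\ell+1}.$$

*Proof.* When $v$ is skipped, both $D$ and $D\cup\{v\}$ are initial segments of the ancestors. Hence $v$ is an ancestor with parent set $D$. The evaluation bound follows from Lemma 1.

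Suppose that every $\ell+1$ consecutive ancestors include one with stamp at most $\alpha$. This fails with probability at most $\max\{p-\ell,0\}(1-\alpha)^{\ell+1}$. By Lemma 1 and induction along the causal order, all ancestors with stamps at most $\alpha$ are solved by time $\alpha$. Each remaining ancestor is then solved as soon as it is processed. Thus every peak with stamp above $\alpha$ is skipped.

The ancestor $a_1$ is a peak with stamp at most $\alpha$ with probability at most $\alpha^2/2$. For $1<j<m$, the corresponding probability is $\alpha^3/3$. The bound follows from (2) and $\mathbb Em=p/2$. □

### 5.2 Proof about the hard distributions

We construct distributions with one independent random parameter for each nonempty set of features. Every evaluation will involve at most three parameters, although the adjustment formula sums exponentially many terms.

Take $n$ features with values in $\{-1,0,1\}$, and let $Y\in\{-1,1\}$. For an assignment $x_U$ to a set $U$ of features, let $T(x_U)$ be its set of nonzero coordinates and $\sigma(x_U)$ the product of their values. Put

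$$\mu_U(x_U)=\tfrac12\,3^{-|U|}+\tfrac12\,\mathbf 1\{x_U=(1,\dots,1)\}.$$

Let $\theta_\emptyset=0$, and let the other $\theta_T$ be independent and uniform on $(0,3^{-n}/2)$. With $U$ the set of all features, define

$$P_\theta(x_U,y)=\tfrac12\big(\mu_U(x_U)+y\,\sigma(x_U)\,\theta_{T(x_U)}\big). \tag{3}$$

**Proposition 2.** *Formula (3) also gives the marginal for every smaller $U$. If $|M|=k$, the mean of $F(v,M)$ at $x$ is*

$$f(v,M;x)=\begin{cases}-3\theta_{\{v\}}-3^{k+1}\theta_{M\cup\{v\}},&x=-1,\\[2pt] 3^{k+1}\theta_M,&x=0,\\[2pt] 3\theta_{\{v\}}-\dfrac{2\cdot3^{k+1}}{1+3^{k+1}}\,\theta_{M\cup\{v\}},&x=1.\end{cases} \tag{4}$$

*Each evaluation can be answered by reading at most three entries of $\theta$. Almost surely, $P_\theta$ is admissible for the complete skeleton.*

*Proof.* Sum (3) over one feature. In the second term, the values $1$ and $-1$ cancel and the value $0$ remains. This proves the marginal formula, and shows that the positive function (3) sums to one. Consequently,

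$$f(v,M;x)=\sum_z\frac{\mu_M(z)}{\mu_{M\cup\{v\}}(z,x)}\,\sigma(z,x)\,\theta_{T(z,x)}.$$

The ratio equals $3$ unless $z=(1,\dots,1)$. Replacing it by $3$ everywhere gives $3x\theta_{\{v\}}$, by the same cancellation. At $z=(1,\dots,1)$, the ratio minus $3$ equals $3^{k+1}$ if $x\ne1$, and $-2\cdot3^{k+1}/(1+3^{k+1})$ if $x=1$. This proves (4).

Since $Y$ is binary, (4) determines $F(v,M)$. A marginal probability needs at most one entry. So does a sample, if the features are drawn first.

For faithfulness, fix a conditioning set and give its features the value $1$. For two other features, consider their probability table on $\{0,1\}^2$. At $\theta=0$ it has three equal entries and a larger fourth. Its determinant is therefore a nonzero polynomial in $\theta$, and is almost surely nonzero. For a feature $v$ and $Y$, the conditional means of $Y$ at $v=1$ and $v=-1$ have opposite signs. Hence no conditional independence holds.

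Finally, the numbers $f(v,M;-1)$ are negative, whereas $\mathbb EY=0$. For fixed $v$ they are almost surely distinct. This gives Assumption 1. □

### 5.3 Proof about intervention cost analysis

Throughout this part, the skeleton is complete and the order is uniformly random. Call an intervention on $a_j$ *redundant* if $j<m$ and the earlier targets include $a_{j+1}$ and, when $j>1$, also $a_{j-1}$. Let $W$ count the redundant interventions.

**Lemma 2.** *Fix an admissible $P$ and a strategy with error probability at most $\delta$. Then*

$$\mathbb EN\ge\frac{5p+1}6+\mathbb EW-2\delta p.$$

*Moreover, the probability that the strategy stops with two consecutive ancestors both unintervened is at most $2\delta$.*

*Proof.* Condition on the strategy's coins and observational samples. By Section 3, the answer at $v$ is equivalent to either "non-ancestor" or the set $\mathrm{Pa}_G(v)$. Also, any output is correct for at most one list $(a_1,\dots,a_m)$.

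The intervened ancestors split the unintervened features into *blocks* and a *tail*. A block lies before the first intervened ancestor or between two successive ones. The tail contains all other unintervened features. Let $k$ be its size, and let $d$ be the number of targets with null effects.

Given the answers, the blocks have independent uniform orders. Independently, the tail, the $d$ null targets and $Y$ are uniformly ordered, subject to $Y$ preceding the null targets. A target is redundant exactly when it forms a block by itself.

Define $b(0)=b(1)=0$ and

$$b(s)=1+\frac1s\sum_{i=0}^{s-1}\big(b(i)+b(s-1-i)\big),\qquad s\ge2.$$

Set $g(0,d)=0$. For $k\ge1$, consider an intervention in the tail, and define $g(k,d)$ as one plus the expectation of the following quantity:

- $g(k-1,d+1)$, if the answer is null;
- $b(i)+g(k-1-i,d)$, if the target is an ancestor preceded by $i$ members of the tail.

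The probabilities involved depend only on $(k,d)$. By induction, $0\le b(s)\le s$ and $0\le g(k,d)\le k$.

Let $\Phi$ be $g(k,d)$ plus the sum of $b$ over the block sizes. A redundant intervention leaves $\Phi$ unchanged. Any other lowers it by exactly one in conditional expectation. Therefore

$$\mathbb E(N-W)=g(p,0)-\mathbb E\Phi_{\rm end}.$$

To compute $g(p,0)$, apply this identity to the rule that follows random time stamps and omits redundant targets. The rule omits exactly the peaks and ends with $\Phi=0$. By (2), $g(p,0)=(5p+1)/6$.

We next bound $\Phi_{\rm end}$ for the given strategy. If some block has at least two members, the conditional error probability is at least $1/2$, while $\Phi\le p$. Otherwise $\Phi\le k$. A specified ordered list of $i$ tail members is then the list of remaining ancestors with probability

$$\frac{(d+1)(k+d-i)!}{(k+d+1)!}\le\frac{d+1}{k+d+1}.$$

So the conditional error probability is at least $k/(p+1)$. In both cases, $\Phi_{\rm end}$ is at most $2p$ times that probability. Averaging gives $\mathbb E\Phi_{\rm end}\le2\delta p$.

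For the last assertion, swap the first two consecutive unintervened ancestors. No answer changes, so this pairs up the orders in question. The output is wrong on at least one order in each pair. □

We now show that a small budget forces redundant interventions. Until the targets are dense in the causal order, a long gap remains near each end. The strategy cannot search across these gaps, and so cannot aim its targets between them.

**Lemma 3.** *Let $2\le L\le h\le p/4$ be integers, and let $q\in(0,1)$. Then*

$$C_\delta(p,Q)\ge\frac{5p+1}6+\frac{(1-q)^3(p-4h-4)}6-(\varepsilon+4\delta)p,$$

*where*

$$\varepsilon=2e^{-\lfloor h/L\rfloor q^L}+e^{-qp/16}+p(3Q+p)\Big(\frac{4L}{qp}\Big)^L .$$

*Proof.* We average over the distributions $P_\theta$ with $n=p$. Let $\pi$ be the causal order restricted to the features. It is uniform and independent of $m$. Write $\Pi_j$ for the set of its first $j$ features. By (4), the answer at position $j\le m$ is determined by $j$ and the entries $\theta_{\{v\}},\theta_{\Pi_{j-1}},\theta_{\Pi_j}$.

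*Step 1: an auxiliary game.* A referee holds $\pi$, and all its positions are initially *hidden*. To *expose* a position is to announce which feature occupies it. For $0\le j\le p$, *cut* $j$ has the two sides $\{1,\dots,j\}$ and $\{j+1,\dots,p\}$. It is *settled* if one side has no hidden position. In that case $\Pi_j$ is known.

A player may *probe* a feature. The referee exposes its position $j$, if it is still hidden, and *marks* cuts $j-1$ and $j$. A marked cut that is not settled is *pending*. After each probe, while some pending cut has a side with fewer than $L$ hidden positions, the referee exposes that side.

Thus, between probes, each pending cut has at least $L$ hidden positions on each side. The referee's decisions depend only on what has already been announced. Given the player's view, the hidden features are therefore uniformly arranged in the hidden positions.

*Step 2: simulating the strategy.* The player draws $m$ and keeps a table for $\theta$, sampling each entry at its first use. Evaluations are answered from this table.

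For an intervention on $v$, the player probes $v$ and learns its position $j$. If $j>m$, the answer is null. Otherwise the player uses (4). For a settled cut $i\in\{j-1,j\}$, the value $\theta_{\Pi_i}$ is read from the table. For a pending cut $i$, the player uses an independently sampled value stored under the index $i$. That value is moved to the entry $\Pi_i$ when the cut becomes settled. When the strategy stops, or attempts more than $Q$ evaluations, the player probes all remaining features.

Call a set *named* if it has been read for an evaluation or is the singleton of a target. There are at most $3Q+p$ named sets. A *collision* occurs if, between probes, some set named so far equals $\Pi_i$ for a pending cut $i$. Until a collision, distinct stored values represent distinct entries of $\theta$. We can therefore couple the simulation with the real run, using the same $\pi$ and $m$, so that they agree until the first collision.

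Consider the period after a probe, with $\nu\ge qp/4$ hidden positions, and condition on the player's view at its end. A named set $T$ can collide only with cut $|T|$. If this cut is pending and has $s$ hidden positions on its left, then $L\le s\le\nu-L$. Hence

$$\Pr(T=\Pi_{|T|}\mid\text{view})\le\binom\nu s^{-1}\le\binom\nu L^{-1}\le\Big(\frac{4L}{qp}\Big)^L.$$

There are at most $p$ periods. So the last term of $\varepsilon$ bounds the probability of a collision while $\nu\ge qp/4$.

*Step 3: two long gaps survive.* A probed hidden feature occupies a uniformly random hidden position. We may thus generate the game as follows. Give the *positions* independent uniform stamps $\tau_1,\dots,\tau_p$, independent of the player's randomness. Place each probed hidden feature at the hidden position with the smallest stamp. Fill any other exposed position with a uniformly chosen hidden feature. The stamps of the hidden positions remain exchangeable given the view, so the game has the same law.

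Put $\alpha=1-q$, and call position $j$ *late* if $\tau_j>\alpha$. The *first stage* ends just before a probed hidden feature first lands on a late position. Let $I=\{h+1,\dots,p-h\}$. Let $\mathcal A$ be the event that:

- the first $h$ positions contain a run $J_1$ of $L$ late positions;
- the last $h$ positions contain a run $J_2$ of $L$ late positions;
- $I$ contains at least $qp/4$ late positions.

Use $\lfloor h/L\rfloor$ disjoint runs at each end, and the Chernoff bound in $I$. They show that $\Pr(\mathcal A^c)$ is at most the sum of the first two terms of $\varepsilon$.

Assume $\mathcal A$. While $J_1$ and $J_2$ are hidden, no marked cut splits either run. A side of a marked cut that meets $J_1\cup I\cup J_2$ then contains all of $J_1$ or all of $J_2$. The referee does not expose such a side. By induction, both runs stay hidden throughout the first stage, and positions in $I$ are exposed only by being probed.

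It follows that $\nu\ge qp/4$ throughout this stage. By its end, all positions in $I$ with stamps at most $\alpha$ have been probed, in increasing order of their stamps.

*Step 4: counting redundant interventions.* Let $W^*$ count the indices $j$ such that

$$j-1,\,j,\,j+1\in I,\qquad j+1\le m,\qquad\max\{\tau_{j-1},\tau_{j+1}\}<\tau_j\le\alpha.$$

At least $m-2h-2$ indices meet the first two conditions. Therefore

$$\mathbb EW^*\ge\frac{\alpha^3}3\Big(\frac p2-2h-2\Big).$$

With probability at least $1-\varepsilon$, the event $\mathcal A$ holds and the first stage has no collision. In that case $W\ge W^*$, unless $W^*>0$ and the strategy stops during the first stage. In this exception $m>h$, so the real run leaves the consecutive ancestors in $J_1$ unintervened. By Lemma 2, that has probability at most $2\delta$.

Thus $\mathbb EW\ge\mathbb EW^*-(\varepsilon+2\delta)p$, and Lemma 2 gives the result. □

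**Theorem 1.** *Consider the complete skeleton with a uniformly random causal order, in the model of Section 4.1.*

*(i) $C_0(p,\infty)=(5p+1)/6$. The lower bound holds for every admissible $P$.*

*(ii) Suppose that $\delta\to0$ and $\ln Q/\ln^2p\to c\in[0,\infty]$. Then*

$$\frac{C_\delta(p,Q)}p\longrightarrow\frac56+\frac16\big(1-e^{-1/c}\big)^3,$$

*where the limit is $1$ at $c=0$ and $5/6$ at $c=\infty$.*

*(iii) For $p,Q\ge2$, put $\lambda=\min\{1,\ln^2p/\ln Q\}$. With absolute implied constants,*

$$1+C_0(p,Q)-\frac{5p+1}6=\Theta(1+p\lambda^3).$$

*(iv) For each fixed integer $t\ge4$, the saving $p-C_0(p,p^t)$ is $\Omega(p^{1-1/(t-2)})$ and $O(p^{1-1/(t+4)}\ln p)$.*

*Proof.* (i) Combine Lemma 2 with Proposition 1 for $\ell=p$ and $\alpha=0$.

(ii) First let $0<c<\infty$, and fix $\eta\in(0,1)$. In Proposition 1, take $\ell=\lfloor\ln Q/\ln p\rfloor-2$ and $1-\alpha=e^{-(1+\eta)/c}$. The last term is at most $p^{1-\eta+o(1)}$. Letting $\eta\to0$ gives the upper bound.

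For the lower bound, fix $c'>c$. In Lemma 3, take

$$L=\lceil c'\ln p\rceil,\qquad q=e^{-(1-\eta)/c'},\qquad h=\lfloor p^{1-\eta/2}\rfloor.$$

Then $\lfloor h/L\rfloor q^L=p^{\eta/2-o(1)}$, and the last term of $\varepsilon$ is $\exp(-(c'-c+o(1))\ln^2p)$. Hence $\varepsilon\to0$. Now let $\eta\to0$ and $c'\to c$.

The endpoint cases follow from monotonicity in $Q$, the bound $C_\delta\le p$, and Lemma 2.

(iii) If $\lambda\ge1/8$, the upper bound follows from $C_0\le p$. Otherwise, take $\ell=\lfloor\ln Q/\ln p\rfloor-2\ge\ln Q/(2\ln p)$ and $\alpha=2\ln p/\ell\le4\lambda$. Proposition 1 bounds the excess by $2+11p\lambda^3$.

For the lower bound, the excess is nonnegative and nonincreasing in $Q$. We may therefore assume that $p$ is large and $\ln^2p\le\ln Q\le p^{1/3}\ln^2p$. Take

$$L=\Big\lceil\frac{3\ln Q}{\ln p}\Big\rceil,\qquad1-q=\frac{\ln p}{8L},\qquad h=\lfloor p/8\rfloor.$$

Then $\lambda/32\le1-q\le1/24$ and $q^L\ge p^{-1/4}$. Since $L\le4p^{1/3}\ln p$, we also have

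$$\lfloor h/L\rfloor q^L\ge p^{1/3},\qquad\Big(\frac{4L}{qp}\Big)^L\le p^{-L/2}\le Q^{-3/2}.$$

Thus $\varepsilon p=o(1)$, and Lemma 3 gives an excess of $\Omega(p\lambda^3)-o(1)$.

(iv) In Proposition 1, take $\ell=t-2$ and $1-\alpha=(12p)^{-1/\ell}$. Since $\alpha^3\le\alpha$, the saving is at least $p(1-\alpha)/12-1$.

In Lemma 3, take $L=t+3$, $q=p^{-1/(L+1)}$ and $h=L\lceil q^{-L}\ln p\rceil$. Because $L^2/(L+1)>t+2$, we have $\varepsilon=O(1/p)$. The saving is therefore $O(qp+h)=O(p^{1-1/(t+4)}\ln p)$. □

Bound (1) exceeds $(5p+1)/6$ by $\ln p+O(1)$. By part (iii), the least budget that attains (1) without error satisfies $\ln Q=\Theta(p^{1/3}\ln^{5/3}p)$.

### 5.4 Proof about general essential graphs

Call the *outcome* of an intervention on $v$ either "non-ancestor" or the set $\mathrm{MPS}_G(v)$. A *graphical strategy* chooses targets using only $\mathcal E$, its coins and past outcomes. It stops with the correct ancestors and their parent sets. It is not charged for obtaining the outcomes from the effects, which is the matching step of Wang et al. (2020).

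**Theorem 2.** *Let $\mathcal E$ be any essential graph and let $\ell\ge1$. Every graphical strategy can be converted into an always-correct strategy with at most $p^{\ell+2}$ evaluations. For each $G\in[\mathcal E]$ and each admissible $P$, the expected number of extra interventions is at most*

$$1+\frac{p(1+\ln p)}{\ell+1}.$$

*In particular, a budget $Q\ge p^3$ costs $O(1+p\ln^2p/\ln Q)$ extra interventions.*

*Proof.* Draw a uniformly random list of the features. When the graphical strategy requests $v$, intervene on it if necessary and run Decode($\ell$). While $v$ has a non-null effect and is unsolved, intervene on the next unused feature in the list and decode again. At the end, each unintervened ancestor needs one evaluation for its effect. Lemma 1 gives the evaluation bound.

For each ancestor $v$ with $|S(v)|>\ell$, consider the last $\ell+1$ members of $S(v)$. These form at most $p$ fixed sets of ancestors. Let $R$ be the length of the shortest initial part of the list that meets them all.

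Once those $R$ features are targets, Lemma 1 and induction along $G$ show that every intervened ancestor is solved. So there are at most $R$ extra interventions. By a union bound,

$$\mathbb ER\le\sum_{i\ge0}\min\{1,\,pe^{-i(\ell+1)/p}\}\le1+\frac{p(1+\ln p)}{\ell+1}.\qquad\square$$

The extra cost can greatly exceed the original cost, as the next construction shows.

**Theorem 3.** *Let $Q\ge1$ and $1\le L\le\omega\le p-1$ be integers with $\binom\omega L\ge8pQ$. There are an essential graph on $p$ features and $Y$, and a prior on its equivalence class, with the following properties.*

*(i) A graphical strategy, correct on the whole class, uses $\omega+1$ interventions on every DAG in the support of the prior.*

*(ii) Suppose that a strategy makes at most $Q$ evaluations and, under this prior, errs with probability at most $1/4$ for each admissible $P$. Then $\mathbb EN\ge p/(32L)$ for some admissible $P$.*

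*Proof.* Take $r=\lfloor(p-1)/\omega\rfloor$ disjoint cliques $K_1,\dots,K_r$, each with $\omega$ features. Note that $r\omega\ge p/2$. Join all their vertices to both ends of an edge $Z-Y$, where $Z$ is another feature. Any remaining features are isolated and independent, and we ignore them.

This undirected graph is chordal. It is the essential graph of its acyclic orientations without v-structures. In each such orientation, the ancestors are parents of $Y$ and lie in a single set $K_i\cup\{Z\}$.

For the prior, choose $i$ and an $L$-element set $A\subseteq K_i$ uniformly. Put $A$ first, then $Z$, then $Y$, then all other features, breaking ties by index. Every parent set is a clique, so this DAG belongs to the class.

*The graphical strategy.* Intervene on $Z$. If it is an ancestor with a parent in $K_i$, intervene on all of $K_i$. Otherwise, intervene on every feature. This proves (i).

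*The distributions.* On each $K_i\cup\{Z,Y\}$, use (3) with $n=\omega+1$. All parameters are independent, except that $\theta_{\{Z\}}$ is shared. The marginals on $(Z,Y)$ then agree, and we set

$$P=P_\theta(z,y)\prod_iP_\theta(x_{K_i}\mid z,y).$$

This distribution is positive and Markov. Formula (4) gives Assumption 1 almost surely, as before.

For faithfulness, let $a,b$ be vertices not separated by a set $C$. The minors of their conditional probability table are rational functions of $\theta$. It therefore suffices to find one parameter value at which $a$ and $b$ are dependent given $C$. There are three cases.

1. *Both are features, and either they are adjacent or $Z\notin C$.* Take $\theta=0$, set the features in $C$ to $1$, and restrict the table to $\{0,1\}^2$. Within one $K_i$, three entries are equal and the fourth is larger. If $a=Z$, one row is constant and the other is not. For different cliques, the table is a positive constant plus a product of two strictly increasing functions. Each table has rank two.

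2. *One vertex is $Y$, say $b=Y$.* Make only $\theta_{\{a\}}$ positive, and set the features in $C$ to $0$. The conditional mean of $Y$ is zero at $a=0$ and positive at $a=1$. For $a\ne Z$ this follows directly from (3). For $a=Z$, the weight of $y$ at $Z=1$ is proportional to
$$\big(\tfrac23+y\theta_{\{Z\}}\big)\prod_i\frac{c_i+y\theta_{\{Z\}}}{\frac23+y\theta_{\{Z\}}}$$
with constants $\theta_{\{Z\}}<c_i\le2/3$. This is strictly increasing in $y$.

3. *The features lie in different cliques, $Z\in C$ and $Y\notin C$.* Make only $\theta_{\{a\}}$ and $\theta_{\{b\}}$ positive, and set the features in $C$ to $0$. The table is proportional to $c_0+\theta_{\{a\}}\theta_{\{b\}}x_ax_b$ with $c_0>0$. It has rank two.

Each evaluation reads at most $2r+1\le p$ entries of $\theta$. An adjustment stays within one clique and reads at most three. A marginal probability, computed by summing over $(z,y)$, reads $\theta_{\{Z\}}$ and at most two entries per clique. To sample, first draw $(Z,Y)$ and the set of nonzero features in each clique, which needs only $\theta_{\{Z\}}$. Then draw the signs, using one entry per clique.

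*The lower bound.* Define a second run as follows. Evaluations use $\theta$. The intervention on $Z$ is answered by (4) with $k=L$, using fresh independent values in place of $\theta_A$ and $\theta_{A\cup\{Z\}}$. Every other intervention is answered as null. This run is independent of $A$. It can be coupled with the real run until it reads one of those two entries or targets a member of $A$.

Let $s=p/(8L)$. The first $\lfloor s\rfloor$ targets of the second run meet $A$ with probability at most $sL/(r\omega)\le1/4$. Each entry that it reads is one of the two special entries for at most one $A$. Its output is also correct for at most one $A$, because the non-null effects determine $A$. Hence, in the real run,

$$\Pr(\text{correct and }N\le s)\le\frac14+\frac{pQ+1}{r\binom\omega L}\le\frac12.$$

It follows that $\Pr(N>s)\ge1/4$, and so $\mathbb EN\ge p/(32L)$ on average over $\theta$. Some admissible $P$ attains this bound. □

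Two choices of parameters give the claims made earlier, for large $p$.

- Let $Q$ be polynomial in $p$, and take $L=\lceil\log_2(8pQ)\rceil$ and $\omega=2L$. The budget raises the cost from $O(\ln p)$ to $\Omega(p/\ln p)$.
- Let $p^3\le Q\le\exp(p^{1/5})$, and take $\omega=\lfloor\sqrt p\rfloor$ and $L=\lceil4\ln(8pQ)/\ln p\rceil$. Then $\binom\omega L\ge(\omega/L)^L\ge p^{L/4}\ge8pQ$. The extra cost is $\Omega(p\ln p/\ln Q)$, which is within a factor $O(\ln p)$ of Theorem 2.

## 6. Conclusion

For single-variable interventions on a randomly ordered complete skeleton, the constant $5/6$ of Wang et al. (2020) is optimal. In the black-box model, quasi-polynomially many evaluations suffice to approach it, and are necessary in the worst case for any constant-fraction saving.

Our bounds assume exact answers and do not address sample complexity. The budget-dependent lower bounds do not exclude faster methods for special parametric families. For general essential graphs, the logarithmic gap between Theorems 2 and 3 remains open.
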